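\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title{Rough Policies Reveal the Discount Factor\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) infers the preferences of an expert from its behavior. The expert's discount factor is usually fixed by hand, because a classical argument shows that any discount factor can explain any stationary policy. Known remedies impose exact restrictions on the reward or require more than one stationary policy. We determine when it is enough to know that the reward is smooth. For smooth deterministic dynamics with finitely many actions, the answer is a threshold $\alpha^*$ at which the discount rate equals a moment Lyapunov exponent. If rewards are assumed to be $C^\beta$ with $\beta<\alpha^*$, the policy says nothing about the discount factor. If $\beta>\alpha^*$, the policy determines it, for generic rewards in generic systems that can be brought to rest. For infinitely smooth rewards, a reset action and one unstable action give identification almost everywhere. Finally, we show that in the optimal replacement model, the minimax error of estimating the discount factor from $n$ decisions of a policy with roughness exponent $\alpha$ is $n^{-(\beta-\alpha)/(2\beta+d)}$, up to a logarithm.
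\end{abstract}

\section{Introduction}

Inverse reinforcement learning and its econometric counterpart, dynamic discrete choice, are standard tools for learning what an agent wants from what it does~\cite{rust87,ziebart,rawat}. The preferences in these models consist of a reward and a discount factor. A wrong discount factor corrupts the inferred reward~\cite{skalse}, yet it is seldom learned from data. The reason is a well-known impossibility result~\cite{rust94,magnac,cao}: if an entropy-regularized expert follows the policy $\pi$, then the reward $\log\pi(a|s)$ reproduces $\pi$ under \emph{every} discount factor. To our knowledge, all existing ways around this result either place exact restrictions on the reward or observe several policies. They leave open whether a qualitative assumption can suffice. Can the discount factor be recovered from one stationary expert in one environment, when the reward is an arbitrary smooth function of the state and the action?

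We answer this question for continuous states and smooth deterministic dynamics. When nearby trajectories separate quickly, a smooth reward can have a non-smooth value function and a non-smooth policy. The classical counterexample $\log \pi$ is then inadmissible. We prove that, typically, so is every other counterexample:
\begin{itemize}[leftmargin=*]
\item For rewards of finite smoothness $\beta$, there is an explicit threshold. Below it, all discount factors are compatible with the policy (Theorem~\ref{thm:below}). Above it, generically only the true one is (Theorem~\ref{thm:above}).
\item For $C^\infty$ rewards, suppose that the system has a reset action or a typical additive control. If one action has a positive Lyapunov exponent, the discount factor is identified almost everywhere (Theorem~\ref{thm:smooth}).
\item In the optimal replacement model, we give an estimator and a lower bound that match up to a logarithm (Theorem~\ref{thm:rate}). The exponent approaches the parametric value $1/2$ as $\beta$ grows.
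\end{itemize}

These conclusions do not follow from known H\"older estimates for value functions. Such estimates limit roughness, whereas we must show that roughness is present even though the expert averages over exponentially many action sequences. We must also exclude competing explanations whose own value functions are rough.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} presents the identification results, first for finite smoothness and then for $C^\infty$ rewards. Section~\ref{sec:samples} turns to estimation from samples. Complete proofs are in the appendices.

\section{Related work}

\noindent{\bf Identification of the discount factor.} Non-identification goes back to Rust~\cite{rust94} and Magnac and Thesmar~\cite{magnac}, and was established for entropy-regularized IRL in~\cite{cao}. See~\cite{rawat} for a recent survey of both literatures. Positive results use exclusion restrictions, which equate the reward at specified state-action pairs~\cite{abbring}, parametric rewards~\cite{komarova}, the time variation of a finite-horizon policy~\cite{bajari}, or several experts with a common reward~\cite{yao}. We use none of these. Eliminating the value function through a reset action is a standard device~\cite{arcidiacono}, and we use it in Lemma~\ref{lem:dich}. Smoothness also replaces an exclusion restriction in regression kink designs~\cite{card}, where a known rule supplies the kink. In our setting the dynamics are $C^\infty$, and the singularities are created by the expert's planning.

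\noindent{\bf Regularity of value functions.} Wang, Herbert and Gao~\cite{wang} showed that the value of a deterministic policy is H\"older continuous with exponent $\log(1/\gamma)/\lambda$ when trajectories separate at a rate $\lambda>\log(1/\gamma)$. Related bounds in terms of Lipschitz constants appear in~\cite{maran,glynn}. The proof of Theorem~\ref{thm:below} uses the same comparison between discounting and separation, extended to derivatives of all orders and to the soft Bellman equation. For a single map, such functions are generalized Weierstrass functions, or invariant graphs, and their regularity has a long history~\cite{hardy,stark,hnw}. None of these works concerns the inverse problem.

\noindent{\bf Generic properties and estimation.} Theorem~\ref{thm:smooth} is a prevalence statement in the style of~\cite{hunt}. It rests on the principle that, in an analytic family, regularity holds either everywhere or almost nowhere. P\'erez-Marco~\cite{perez} used this principle for the convergence of normal forms. The roughness condition of Section~\ref{sec:samples} is modeled on the self-similarity conditions used for adaptive confidence bands~\cite{gine}.

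\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamics and Expert}

The state space is the torus $\cS=\R^d/\mathbb{Z}^d$, and the action set $\cA$ is finite with $|\cA|\ge2$. Action $a$ moves the state $s$ to $f_a(s)$, where the maps $f_a:\cS\to\cS$ are known and $C^\infty$. A \emph{word} is a finite action sequence $w=(a_0,\dots,a_{t-1})$, possibly empty. We write $|w|=t$ and $f_w=f_{a_{t-1}}\circ\dots\circ f_{a_0}$.

A continuous reward $r$ and a discount factor $\gamma\in[0,1)$ determine the soft value function $V$ and the expert policy $\pi=\pi_{r,\gamma}$ through
\begin{equation}\label{eq:bellman}
V(s)=\log\sum_{a}e^{r(s,a)+\gamma V(f_a(s))},\qquad
\log\pi(a|s)=r(s,a)+\gamma V(f_a(s))-V(s).
\end{equation}
The first equation is the fixed point equation of a $\gamma$-contraction on $C(\cS)$. Hence $V$ and $\log\pi$ depend continuously on $(r,\gamma)$ in the supremum norm. Let $P_s(w)$ be the probability that the expert, started at $s$, begins by playing $w$. The true discount factor is taken to be positive.

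Each result will specify which of the following assumptions it uses:
\begin{itemize}[leftmargin=*]
\item (A.1) If two different words satisfy $f_w=f_{w'}$ on an open set, then $Df_w=0$ on that set.
\item (A.2) For every state there are a neighborhood and an infinite action sequence $(b_0,b_1,\dots)$ such that, on this neighborhood, the derivatives of each order of $f_{(b_0,\dots,b_{j-1})}$ are bounded uniformly in $j$.
\item (A.3) Either there is a \emph{reset} action $0$, meaning that $f_0$ is constant, or there are two actions with $f_1=f_0+\tau$, where $f_0$ is a local diffeomorphism and $\tau$ is Diophantine.
\end{itemize}
Assumption (A.1) holds for generic dynamics (Appendix~\ref{app:generic}). Assumption (A.2) says that the system can be brought to rest. It holds if there is a reset action. It also holds under the open condition that every state can be steered into the basin of a linearly stable fixed point of some $f_b$. In (A.3), Diophantine means that $|e^{2\pi i\xi\cdot\tau}-1|\ge c|\xi|^{-\nu}$ for some $c,\nu>0$ and all nonzero $\xi\in\mathbb{Z}^d$. Almost every $\tau$ has this property.

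\subsection{Smooth Rewards and the Identified Set}

Throughout, a finite smoothness index $\beta$ is a positive non-integer, and $k>\beta$ is a fixed integer. For continuous $u$ and non-integer $q\in(0,k)$, let
\[
\Delta_v^ku(s)=\sum_{l=0}^k(-1)^{k-l}\binom kl u(s+lv),\qquad
\|u\|_q=\|u\|_\infty+\sup_{s,\,v\ne0}\frac{|\Delta_v^ku(s)|}{|v|^q}.
\]
This norm is equivalent to the usual norm of the H\"older space $C^q$~\cite{triebel}. A reward is in $C^q$ if every $r(\cdot,a)$ is, and its norm is the maximum over $a$.

\begin{definition}
(Identified set) For $\beta\le\infty$, let $\Gamma_\beta(\pi)$ be the set of $\gamma'\in[0,1)$ such that $\pi=\pi_{r',\gamma'}$ for some reward $r'\in C^\beta$.
\end{definition}

Taking $r'=\log\pi$, whose soft value function is zero, gives the classical impossibility result:
\begin{equation}\label{eq:classical}
\log\pi\in C^\beta\quad\Longrightarrow\quad\Gamma_\beta(\pi)=[0,1).
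\end{equation}

\subsection{Moment Lyapunov Exponents}

The fastest rates of separation, over all words and under the constant action $a$, are
\[
\lambda=\lim_{t\to\infty}\frac1t\log\max_{|w|=t,\,s}\|Df_w(s)\|,\qquad
\lambda_a=\lim_{t\to\infty}\frac1t\log\max_s\|Df_a^t(s)\|.
\]
For a stochastic expert, the words must be weighted by their probabilities.

\begin{definition}
(Moment Lyapunov exponent and threshold) For $q>0$, let
\[
M_t(q)=\max_s\sum_{|w|=t}P_s(w)\|Df_w(s)\|^q,\qquad \Lambda(q)=\lim_{t\to\infty}\frac1t\log M_t(q).
\]
The threshold is $\alpha^*=\alpha^*(r,\gamma)=\sup\{q>0:\Lambda(q)<\log(1/\gamma)\}$.
\end{definition}

These limits exist in $[-\infty,\infty)$ by submultiplicativity. By Jensen's inequality, $\Lambda(q)/q$ is nondecreasing. Therefore $\Lambda(q)<\log(1/\gamma)$ for $q<\alpha^*$, and $\Lambda(q)>\log(1/\gamma)$ for $q>\alpha^*$. Since $q\lambda+\log\min\pi\le\Lambda(q)\le q\lambda$, the threshold is always positive, and it is finite exactly when $\lambda>0$. Finally, changing $\log\pi$ by at most $\epsilon$ changes $\Lambda(q)$ by at most $\epsilon$.

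\section{Identification from a Single Policy}\label{sec:main}

We treat the two sides of the threshold in Sections~\ref{sec:below} and~\ref{sec:above}, and infinitely smooth rewards in Section~\ref{sec:smooth}.

\subsection{Below the Threshold}\label{sec:below}

\begin{theorem}\label{thm:below}
(No identification) Let $r\in C^\beta$ with $\beta<\alpha^*(r,\gamma)$. Then $V\in C^\beta$ and $\Gamma_\beta(\pi)=[0,1)$. If $\lambda\le0$, the same conclusions hold for every $\beta\le\infty$ and every $r\in C^\beta$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:below}:} Up to terms of higher order, the $k$-th difference of $V$ satisfies a linear Bellman equation in the pair $(s,v)$, in which $v$ is transported by $Df_a$. Iterating this equation bounds $\|V\|_q$ by a multiple of $\sum_t\gamma^tM_t(q)$, which is finite for $q<\alpha^*$. The higher-order terms are controlled by raising $q$ in small steps. Appendix~\ref{app:below} gives the details.

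\subsection{Above the Threshold}\label{sec:above}

Some rewards never identify the discount factor. For instance, the zero reward produces the uniform policy. The next theorem shows that above the threshold such rewards form a meager set, that is, a countable union of nowhere dense sets.

\begin{theorem}\label{thm:above}
(Generic identification) Assume (A.1) and (A.2), and fix $\gamma\in(0,1)$ and $\beta<\infty$. For every reward $r$ outside a meager subset of $C^\beta$,
\[
\Gamma_\beta(\pi_{r,\gamma})=
\begin{cases}
[0,1),&\beta<\alpha^*(r,\gamma),\\
\{\gamma\},&\beta>\alpha^*(r,\gamma).
\end{cases}
\]
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:above}:} Follow two action sequences that start differently and then bring the system to rest. If $\gamma'\ne\gamma$ also explains the policy, the $\gamma'$-discounted sums of $V$ along the two paths differ by a $C^\beta$ function of the initial state. Now add narrow bumps to the reward, at states that are reached through only one of the two initial actions. Seen from the initial state, these bumps are compressed by the dynamics. Their $C^\beta$ size grows by a factor of order $\gamma^tM_t(\beta)$, which is unbounded above the threshold. The competing value $\gamma'$ may change with the perturbation, so we use many perturbations and select two with nearly the same $\gamma'$. The proof is in Appendix~\ref{app:above}.

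\begin{example}
(Doubling map with reset) Let $d=1$ and $\cA=\{0,1\}$, with $f_0$ constant and $f_1(s)=2s$. Words that contain a reset induce constant maps, and the other words induce the distinct maps $s\mapsto2^ts$. Hence (A.1) and (A.2) hold. If $p_-\le\pi(1|s)\le p_+$ for all $s$, then
\[
\log_2\frac1{\gamma p_+}\le\alpha^*\le\log_2\frac1{\gamma p_-}.
\]
For $\gamma=0.9$ and $p_-=0.8$ we get $\alpha^*<1/2$. In this range, even $\frac12$-H\"older continuity of the reward generically identifies the discount factor.
\end{example}

\subsection{Infinitely Smooth Rewards}\label{sec:smooth}

A generic element of $C^\beta$ is no smoother than $C^\beta$, so Theorem~\ref{thm:above} does not cover $C^\infty$ rewards. For these we first show that, under (A.3), the obstruction \eqref{eq:classical} is the only one.

\begin{lemma}\label{lem:dich}
Let $r\in C^\beta$. Suppose that there is a reset action, or that $\beta=\infty$ and (A.3) holds. Then $\Gamma_\beta(\pi)=[0,1)$ if $V\in C^\beta$, and $\Gamma_\beta(\pi)=\{\gamma\}$ otherwise.
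\end{lemma}

The proof is in Appendix~\ref{app:dich}. It remains to show that $V$ is almost never smooth. Let $G_1,\dots,G_{2d}$ be the functions $\cos 2\pi s_j$ and $\sin2\pi s_j$, for $1\le j\le d$.

\begin{theorem}\label{thm:smooth}
(Identification almost everywhere) Assume (A.3), and suppose that $\lambda_{a_*}>0$ for some action $a_*$. Let $r\in C^\infty$ be arbitrary, and set
\[
r_\theta(s,a)=r(s,a)+\mathbf 1\{a=a_*\}\Big(\theta_0+\sum_{j=1}^{2d}\theta_jG_j(s)\Big).
\]
Then $\Gamma_\infty(\pi_{r_\theta,\gamma})=\{\gamma\}$ for Lebesgue-almost every $(\gamma,\theta)\in(0,1)\times\R^{2d+1}$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:smooth}:} If a holomorphic family of continuous functions is smooth on a set of real parameters of positive measure, then it is smooth for all parameters. Up to an additive constant, $V$ is holomorphic in $z=e^{-\theta_0}$, including at $z=0$. At that point the expert always plays $a_*$, and $V$ is the linear sum $\sum_t\gamma^tG\circ f_{a_*}^t$ for a smooth $G$. Applying the same principle in the variable $\gamma$ shows that such sums are almost never smooth. See Appendix~\ref{app:smooth}.

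\begin{remark}
The hypothesis $\lambda_{a_*}>0$ holds whenever $f_{a_*}$ has a linearly unstable equilibrium, so chaos is not required. If the only actions are $a_*$ and a reset, then $\lambda=\lambda_{a_*}$. In that case Theorems~\ref{thm:below} and~\ref{thm:smooth} give a complete answer: smooth rewards identify $\gamma$ almost always if $\lambda>0$, and never if $\lambda\le0$.
\end{remark}

\begin{remark}
The results do not extend to transition densities that are $C^\infty$ in the current and next state. For those, the expected next value is smooth in the current state, so \eqref{eq:classical} applies. Also, identifying $\gamma$ does not remove the usual ambiguity of the reward under potential shaping.
\end{remark}

\section{Estimating the Discount Factor from Samples}\label{sec:samples}

Identification relies on arbitrarily fine features of the policy, so one might expect it to need an enormous number of observations. We now show that the rate is polynomial and determine its exponent. We use a deterministic version of Rust's replacement model~\cite{rust87}. Here $\cA=\{0,1\}$, action $0$ resets the state to $s_*$, and $f_1=f$ is a local diffeomorphism.

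Let $Y=\log(\pi(1|\cdot)/\pi(0|\cdot))$ and $\varphi(y)=\log(1+e^y)$. By \eqref{eq:bellman}, $V=r(\cdot,0)+\gamma V(s_*)+\varphi(Y)$, and therefore
\begin{equation}\label{eq:Y}
Y=g+\gamma\,\varphi(Y\circ f),\qquad g=r(\cdot,1)-r(\cdot,0)+\gamma r(f(\cdot),0)-\gamma(1-\gamma)V(s_*).
\end{equation}
Conversely, any pair $(g,\gamma)$ determines $Y$ by contraction. This $Y$ arises from the reward $r(\cdot,0)=-\varphi(Y(s_*))$, $r(\cdot,1)=g+(1-\gamma)r(\cdot,0)$. We can therefore use the net reward $g\in C^\beta$ as the unknown.

\begin{example}\label{ex:cusp}
(A smooth reward with a cusp in its policy) Let $f$ be a diffeomorphism with $f(s)=\mu s$ near $0$, where $\mu>1$. Take a non-integer $\alpha>0$ with $\kappa=\mu^{-\alpha}<\gamma$. Choose $y_*$ with $\gamma\varphi'(y_*)=\kappa$, and let $g_*=y_*-\gamma\varphi(y_*)$. The analytic map $y\mapsto g_*+\gamma\varphi(y)$ fixes $y_*$ with derivative $\kappa\in(0,1)$. By Koenigs' linearization theorem~\cite{milnor}, there is a real analytic $\Phi$ near $0$ such that
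\[
\Phi(0)=y_*,\qquad\Phi'(0)=1,\qquad g_*+\gamma\varphi(\Phi(z))=\Phi(\kappa z).
\]
Let $Y(s)=\Phi(|s|^\alpha)$ near $0$, and extend $Y$ smoothly to the rest of $\cS$. Then $g=Y-\gamma\varphi(Y\circ f)$ equals $g_*$ near $0$ and is smooth elsewhere, so $g\in C^\infty$. By Lemma~\ref{lem:dich}, $\Gamma_\beta(\pi)=\{\gamma\}$ for all $\beta>\alpha$. The discount factor can be read from the cusp: $\gamma=\mu^{-\alpha}/\pi(1|0)$.
\end{example}

We observe $n$ independent pairs $(s_i,a_i)$, with $s_i$ uniform on $\cS$ and $a_i\sim\pi(\cdot|s_i)$. By \eqref{eq:classical}, a uniform guarantee requires a quantitative roughness condition. Write
\[
u=\varphi(Y\circ f)=-\log\pi(0|f(\cdot)),\qquad \omega(u,t)=\sup_{|v|\le t}\|\Delta_v^ku\|_\infty .
\]
Fix $0<\alpha<\beta<\infty$, $B>1$ and $\bar\gamma<1$. Let $\mathcal P_n$ be the set of pairs $(g,\gamma)$ with $\|g\|_\beta\le B$, $\gamma\le\bar\gamma$, and
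\begin{equation}\label{eq:class}
B^{-1}t^\alpha\le\omega(u,t)\le Bt^\alpha\qquad\text{for }n^{-1/(2\beta+d)}\le t\le1 .
\end{equation}

The estimator matches local averages of the policy to the data. Take a smooth probability density $\zeta$ supported in the unit ball, and let $K(y)=\sum_{l=1}^k(-1)^{l+1}\binom kl l^{-d}\zeta(y/l)$. Put $h=(\log n/n)^{1/(2\beta+d)}$ and
\[
\psi^1_x(s)=h^{-d}K\Big(\frac{s-x}h\Big),\qquad \psi^2_x(y)=\sum_{s:f(s)=y}\frac{\psi_x^1(s)}{|\det Df(s)|}.
\]
Let $(\hat g,\hat\gamma)$ be a measurable minimizer of
\begin{equation}\label{eq:est}
\max_{j=1,2}\ \sup_x\Big|\frac1n\sum_{i=1}^n\psi_x^j(s_i)a_i-\int\psi^j_x(s)\,\pi_{g',\gamma'}(1|s)\,ds\Big|
\end{equation}
over $\|g'\|_\beta\le B$ and $0\le\gamma'\le\bar\gamma$. This set is compact in the supremum norm. The estimator does not use $\alpha$.

\begin{theorem}\label{thm:rate}
(Minimax rate) There is a constant $C$ such that, for all large $n$,
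\[
\sup_{\mathcal P_n}\mathbb E|\hat\gamma-\gamma|\le C\Big(\frac{\log n}n\Big)^{\frac{\beta-\alpha}{2\beta+d}}.
\]
Suppose in addition that $f$ and $\alpha$ are as in Example~\ref{ex:cusp}, that $\mu^{-\alpha}<\bar\gamma$, and that $B$ is large enough. Then there is $c>0$ such that, for all large $n$, every estimator $\tilde\gamma$ satisfies
\[
\sup_{\mathcal P_n}\mathbb E|\tilde\gamma-\gamma|\ge c\,n^{-\frac{\beta-\alpha}{2\beta+d}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The exponent is proportional to the gap $\beta-\alpha$ between the smoothness of the reward and the smoothness of the policy.

\section{Conclusion}

We have shown that a single stationary policy can determine the discount factor when the reward is only assumed to be smooth. We located the threshold at which this becomes possible and found the minimax estimation exponent in the replacement model. We have not settled the critical case $\beta=\alpha^*$ or the logarithmic factor in Theorem~\ref{thm:rate}. For $C^\infty$ rewards, the remaining cases are systems that violate (A.3) and systems that are unstable only when actions are switched.

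\appendix

\section{Genericity of assumption (A.1)}\label{app:generic}

Fix an open ball $O\subset\cS$ and an integer $N$. Consider the tuples $(f_a)$ for which some $s\in O$ has pairwise distinct images $f_w(s)$, $|w|\le N$. This set is open in the $C^\infty$ topology.

It is also dense. Fix $s\in O$, and suppose that the images are distinct for $|w|\le j$, which is trivial for $j=0$. Perturb the maps in disjoint neighborhoods of the images with $|w|=j$, chosen to avoid the images of shorter words. This leaves the images with $|w|\le j$ unchanged and moves those with $|w|=j+1$ independently. An arbitrarily small perturbation therefore makes the images distinct for $|w|\le j+1$.

Intersecting over all $N$ and a countable base of balls gives a residual set of dynamics in which no two different words agree on an open set.

\section{Proofs for Section~\ref{sec:main}}

Taylor expansions are taken after lifting functions and maps to $\R^d$. We use the following standard fact. Let $u\in C^p$ with non-integer $p<k$, let $T$ be its Taylor polynomial of degree $\lfloor p\rfloor$ at $y$, and let $\rho=u-T$. Then $\Delta_v^kT=0$ and
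\begin{equation}\label{eq:taylor}
|\rho(x)|\le C\|u\|_p|x-y|^p,\qquad |\nabla\rho(x)|\le C\|u\|_p|x-y|^{p-1}\ \text{ if }p>1 .
\end{equation}
Suppose that a map $F$ has bounded derivatives of orders $1,\dots,k$ along the segment from $x$ to $x+kv$, where $|v|\le1$. Expanding at $y=F(x)$ gives $|\Delta_v^k(T\circ F)(x)|\le C\|u\|_p|v|^k$, and hence
\begin{equation}\label{eq:comp}
|\Delta_v^k(u\circ F)(x)|\le C\|u\|_p|v|^p .
\end{equation}
The constant depends on $F$ only through these derivative bounds.

\subsection{Proof of Theorem~\ref{thm:below}}\label{app:below}

\begin{proof}
Let $L\ge1$ be a common Lipschitz constant of the maps $f_a$. Choose $p_0\in(0,\min\{1,\beta\})$ with $\gamma L^{p_0}<1$. If a function has $p_0$-H\"older constant $H$, its image under the soft Bellman operator has constant at most $C\|r\|_\beta+\gamma L^{p_0}H$. Value iteration therefore gives $V\in C^{p_0}$.

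Suppose that $V\in C^p$ for a non-integer $p<\beta$. Let $q$ be a non-integer with
\[
p<q\le\min\{\beta,\ p+\min\{p,1\}\}.
\]
We claim that $V\in C^q$. Finitely many applications of the claim give $V\in C^\beta$. In the next two estimates $|v|\le1$, and constants are uniform in $s$ and $v$.

Write $V=F(Q)$, where $F$ is the log-sum-exp function and $Q_a=r(\cdot,a)+\gamma V\circ f_a\in C^p$. Then $\nabla F(Q(s))=\pi(\cdot|s)$. Expand $Q=T+\rho$ at $s$. At the points $s+lv$, $0\le l\le k$, we have $\rho=O(|v|^p)$, and both $T$ and $Q$ are within $O(|v|^{\min\{p,1\}})$ of $Q(s)$. At these points,
\[
F(Q)=F(T)+\nabla F(Q(s))\cdot\rho+O(|v|^q).
\]
Since $\Delta_v^kF(T)=O(|v|^k)$ and $\Delta_v^k\rho=\Delta_v^kQ$, we obtain
\begin{equation}\label{eq:lin1}
\Delta_v^kV(s)=\sum_a\pi(a|s)\,\Delta_v^kQ_a(s)+O(|v|^q).
\end{equation}

Next expand $V=T+\rho$ at $y=f_a(s)$. The points $f_a(s+lv)$ and $y+lDf_a(s)v$ are $O(|v|^2)$ apart, and both are within $O(|v|)$ of $y$. The values of $\rho$ at these two points differ by $O(|v|^{2p})$ if $p<1$. If $p>1$, they differ by $O(|v|^{p+1})$, by \eqref{eq:taylor}. Since $\Delta^k_v(T\circ f_a)(s)=O(|v|^k)$,
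\begin{equation}\label{eq:lin2}
\Delta_v^k(V\circ f_a)(s)=\Delta^k_{Df_a(s)v}V(f_a(s))+O(|v|^q).
\end{equation}

Combining \eqref{eq:lin1}, \eqref{eq:lin2} and $\Delta^k_vr=O(|v|^\beta)$ gives
\[
|\Delta_v^kV(s)|\le\gamma\sum_a\pi(a|s)\,\big|\Delta^k_{Df_a(s)v}V(f_a(s))\big|+C|v|^q .
\]
After enlarging $C$, this also holds for $|v|>1$, because $V$ is bounded. Iterate the inequality. The remainder after $t$ steps is at most $2^k\gamma^t\|V\|_\infty$, so
\[
|\Delta_v^kV(s)|\le C|v|^q\sum_{t\ge0}\gamma^tM_t(q).
\]
The series converges because $q<\alpha^*$, which proves the claim.

Now \eqref{eq:bellman} gives $\log\pi\in C^\beta$, and \eqref{eq:classical} applies. If $\lambda\le0$ then $\alpha^*=\infty$, and the case $\beta=\infty$ follows by applying the result to every finite index.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}\label{app:above}

\begin{proof}
The case $\beta<\alpha^*$ is Theorem~\ref{thm:below}. Write $V_r$ for the value function of $(r,\gamma)$. Let $\mathcal U$ be the open set of $r\in C^\beta$ for which $\Lambda(\beta)>\log(1/\gamma)$. It contains every $r$ with $\beta>\alpha^*(r,\gamma)$.

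For an integer $m\ge2$, let $\mathcal F_m$ be the set of $r\in C^\beta$ such that $\pi_{r,\gamma}=\pi_{r',\gamma'}$ for some pair with
\begin{equation}\label{eq:witness}
\|r'\|_\beta\le m,\qquad 0\le\gamma'\le1-1/m,\qquad|\gamma'-\gamma|\ge1/m .
\end{equation}
These pairs form a compact set in the supremum norm, so $\mathcal F_m$ is closed. Every $r$ with $\Gamma_\beta(\pi_{r,\gamma})\ne\{\gamma\}$ belongs to some $\mathcal F_m$. It suffices to show that $\mathcal F_m\cap\mathcal U$ contains no ball.

Suppose that it contains the closed ball $\mathcal B$ of radius $\eta_0>0$ around $r_0$. Below, $\pi$, $P_s$ and $M_t$ refer to $r_0$.

\medskip\noindent\emph{Step 1: a consequence of non-identification.} For an infinite action sequence $\mathbf b$, let $\mathbf b^j$ be its prefix of length $j$. By (A.2) and compactness of $\cS$, there is a constant $C_0$ with the following property. For every state $s$ and action $a$, some sequence $\mathbf b$ starting with $a$ has all derivatives of orders $1,\dots,k$ of all the maps $f_{\mathbf b^j}$ bounded by $C_0$ on a neighborhood of $s$. Let $\mathbf b$ and $\mathbf c$ be two such sequences at $s$, and define
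\[
\Psi_{r,\gamma'}(x)=\sum_{j\ge1}(\gamma')^{j-1}\big[V_r(f_{\mathbf b^j}(x))-V_r(f_{\mathbf c^j}(x))\big].
\]
Take $r\in\mathcal B$ and a corresponding pair $(r',\gamma')$ as in \eqref{eq:witness}, with value function $V'$. Put $x_j=f_{\mathbf b^j}(x)$. Computing $\sum_{j\ge0}(\gamma')^j\log\pi_{r,\gamma}(b_j|x_j)$ from \eqref{eq:bellman} under each of the two explanations gives
\[
\sum_{j\ge0}(\gamma')^jr'(x_j,b_j)-V'(x)
=\sum_{j\ge0}(\gamma')^jr(x_j,b_j)-V_r(x)+(\gamma-\gamma')\sum_{j\ge1}(\gamma')^{j-1}V_r(x_j).
\]
Subtracting the same identity for $\mathbf c$ yields
\[
(\gamma-\gamma')\Psi_{r,\gamma'}(x)=\sum_{j\ge0}(\gamma')^j\big[(r'-r)(f_{\mathbf b^j}(x),b_j)-(r'-r)(f_{\mathbf c^j}(x),c_j)\big].
\]
By \eqref{eq:comp}, for $x$ close to $s$ and $v$ small,
\begin{equation}\label{eq:Psi}
|\Delta_v^k\Psi_{r,\gamma'}(x)|\le C_1|v|^\beta .
\end{equation}
The constant $C_1$ depends on $m$, $C_0$ and $\mathcal B$, but not on $s$ or the two sequences.

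\medskip\noindent\emph{Step 2: an expanding family of words.} Fix a smooth $\chi\ge0$, supported in the ball of radius $1/2$, with $\chi(0)=1$. Consider any sum of functions $\pm\epsilon^\beta\chi((\cdot-y)/\epsilon)$ with disjoint supports, where the centers $y$ and the radii $\epsilon\le1/2$ may vary. Its $C^\beta$ norm is at most a constant $C_\chi$. Indeed, each term has bounded H\"older norm by scaling, and any two points lie in at most two supports. Set $\eta=\eta_0/C_\chi$, and fix $A>2C_1/\eta$.

Since $r_0\in\mathcal U$, we have $\gamma^tM_t(\beta)\to\infty$. There are finitely many actions and coordinate directions. Hence there exist $N\ge1$, a coordinate unit vector $e$, an action $a$ and a state $s$ such that
\begin{equation}\label{eq:big}
\gamma^N\sum_{|w|=N,\ w\text{ starts with }a}P_s(w)\,|Df_w(s)e|^\beta>A .
\end{equation}
This is an open condition on $s$. By (A.1), each set $\{f_w=f_{w'},\ Df_w\ne0\}$ with $w\ne w'$ is nowhere dense. By Baire's theorem we may take $s$ outside all of these sets.

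Put $\ell_w=|Df_w(s)e|$, and let $\mathcal W$ consist of the words in \eqref{eq:big} with $\ell_w>0$. Then
\begin{equation}\label{eq:free}
f_{w'}(s)\ne f_w(s)\qquad\text{for all }w\in\mathcal W\text{ and all words }w'\ne w .
\end{equation}
Choose the sequences of Step 1 so that $\mathbf b$ starts with $a$ and $\mathbf c$ does not. All these objects are now fixed, and asymptotic notation refers to a new parameter $h\to0$.

\medskip\noindent\emph{Step 3: many perturbations.} Let $J=\lceil\log^2(1/h)\rceil$ and $s_i=s+i\sqrt h\,e$ for $1\le i\le J$. These points tend to $s$ uniformly. Define
\[
g_i(y)=\sum_{w\in\mathcal W}(h\ell_w)^\beta\,\chi\Big(\frac{y-f_w(s_i)}{h\ell_w}\Big).
\]
By \eqref{eq:free}, centers that belong to different words stay a positive distance apart. For a single word, $|f_w(s_i)-f_w(s_{i'})|=(\ell_w+o(1))|i-i'|\sqrt h$. All the supports are therefore disjoint for small $h$. Consequently the rewards
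\[
r^\sigma(y,b)=r_0(y,b)+\eta\sum_{i}\sigma_ig_i(y),\qquad\sigma\in\{0,1\}^J,
\]
belong to $\mathcal B$.

Each $r^\sigma$ has a competing discount factor $\gamma_\sigma$ as in \eqref{eq:witness}. By the pigeonhole principle, there are $\sigma\ne\tilde\sigma$ with
\[
|\gamma_\sigma-\gamma_{\tilde\sigma}|\le(2^J-1)^{-1}=o(h^\beta).
\]
After exchanging them if necessary, fix $i$ with $\sigma_i=1$ and $\tilde\sigma_i=0$. Put $\gamma'=\gamma_\sigma$, $G=r^\sigma-r^{\tilde\sigma}$, and $y_l=s_i+lhe$ for $0\le l\le k$. Note that $G$ depends only on the state. For $w\in\mathcal W$ we have $|f_w(y_l)-f_w(s_i)|=lh(\ell_w+o(1))$. For small $h$, it follows that
\begin{equation}\label{eq:hit}
G(f_w(y_0))=\eta(h\ell_w)^\beta,\qquad G(f_w(y_l))=0\quad(1\le l\le k).
\end{equation}

\medskip\noindent\emph{Step 4: the effect on the value function.} For a perturbation $H$ that depends only on the state, the difference $D=V_{r_0+H}-V_{r_0}$ satisfies $\|D\|_\infty\le\|H\|_\infty/(1-\gamma)$ and
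\[
D=H+\log\sum_b\pi(b|\cdot)e^{\gamma D\circ f_b}=H+\gamma\sum_b\pi(b|\cdot)\,D\circ f_b+O(\|H\|^2_\infty).
\]
Thus $D=\mathcal RH+O(\|H\|_\infty^2)$, where $\mathcal RH(y)=\sum_{w}\gamma^{|w|}P_y(w)H(f_w(y))$ and the sum runs over all words.

Our perturbations have supremum norm $O(h^\beta)$. Moreover, $\Psi_{r,\gamma'}$ is Lipschitz in $\gamma'\in[0,1-1/m]$ for the supremum norm, uniformly over $r\in\mathcal B$. Hence the function $\Xi=\Psi_{r^\sigma,\gamma_\sigma}-\Psi_{r^{\tilde\sigma},\gamma_{\tilde\sigma}}$ satisfies
\begin{equation}\label{eq:Xi}
\Xi(y_l)=\sum_{j\ge1}(\gamma')^{j-1}\big[\mathcal RG(f_{\mathbf b^j}(y_l))-\mathcal RG(f_{\mathbf c^j}(y_l))\big]+o(h^\beta).
\end{equation}

Expand $\mathcal R$ in \eqref{eq:Xi}. Each term is a multiple of $G(f_{w'}(y_l))$, where $w'$ is a concatenation $\mathbf b^jw$ or $\mathbf c^jw$. The absolute values of the coefficients with $|w'|>t$ sum to at most
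\[
2\sum_{j\ge1,\ j'\ge0,\ j+j'>t}(1-1/m)^{j-1}\gamma^{j'},
\]
which tends to zero as $t\to\infty$, independently of $h$. For each fixed $w'\notin\mathcal W$, property \eqref{eq:free} gives $G(f_{w'}(y_l))=0$ when $h$ is small. The words outside $\mathcal W$ therefore contribute $o(h^\beta)$ in total. They include every word $\mathbf c^jw$, since $\mathbf c$ does not start with $a$.

The remaining coefficients are nonnegative. A word $w'=aw\in\mathcal W$ appears for $j=1$ and $l=0$ with coefficient
\[
\gamma^{N-1}P_{f_a(y_0)}(w)\ge\gamma^NP_{y_0}(w')=\gamma^NP_s(w')+o(1).
\]
By \eqref{eq:big} and \eqref{eq:hit}, we get $\Xi(y_0)\ge(\eta A-o(1))h^\beta$, while $\Xi(y_l)=o(h^\beta)$ for $1\le l\le k$. Therefore
\[
|\Delta^k_{he}\Xi(y_0)|\ge(\eta A-o(1))h^\beta .
\]
On the other hand, \eqref{eq:Psi} bounds the left side by $2C_1h^\beta$. This contradicts $A>2C_1/\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dich}}\label{app:dich}

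\begin{proof}
If $V\in C^\beta$, then \eqref{eq:classical} applies. Conversely, suppose that $\pi=\pi_{r',\gamma'}$ with $r'\in C^\beta$ and $\gamma'\ne\gamma$. We show that $V\in C^\beta$. Let $V'$ be the value function of $(r',\gamma')$, and put $W=V-V'$ and $U=\gamma V-\gamma'V'$. By \eqref{eq:bellman},
\begin{equation}\label{eq:UW}
U\circ f_a-W\in C^\beta\ \text{ for every }a,\qquad(\gamma-\gamma')V=U-\gamma'W .
\end{equation}

If $f_0$ is constant, taking $a=0$ gives $W\in C^\beta$. Then $U\circ f_a\in C^\beta$, and so $V\circ f_a\in C^\beta$, for every $a$. The first equation in \eqref{eq:bellman} now gives $V\in C^\beta$.

In the other case of (A.3), with $\beta=\infty$, the function $(U(\cdot+\tau)-U)\circ f_0$ is smooth. A local diffeomorphism of $\cS$ is surjective, so $U(\cdot+\tau)-U$ is smooth. Its Fourier coefficients $(e^{2\pi i\xi\cdot\tau}-1)\hat U(\xi)$ decay faster than any power of $|\xi|$. By the Diophantine condition, so do the coefficients $\hat U(\xi)$. Hence $U$ is smooth, and \eqref{eq:UW} shows that $W$ and $V$ are smooth.
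\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Smoothness is equivalent to rapid decay of the Fourier coefficients, so all parameter sets below are Borel.

\begin{lemma}\label{lem:prop}
Let $\Omega\subset\mathbb C$ be open and connected, and let $z\mapsto u_z\in C(\cS;\mathbb C)$ be holomorphic on $\Omega$. Suppose that $u_z\in C^\infty$ for all $z$ in a set $E\subset\Omega\cap\R$ of positive measure. Then every $u_z$ is smooth, and its derivatives of each order are bounded uniformly for $z$ in compact subsets of $\Omega$.
\end{lemma}

\begin{proof}
Choose a closed disc in $\Omega$, centered on $\R$, such that the closed middle half $I$ of its real diameter satisfies $|E\cap I|>0$. Let $\mathcal K\subset\Omega$ be compact. Take a connected open set $\Omega'$, relatively compact in $\Omega$, that contains $\mathcal K$ and the disc. Rescale so that $\|u_z\|_\infty\le1$ on $\Omega'$.

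We first observe that there is $\vartheta>0$ with
\begin{equation}\label{eq:small}
\sup_{\mathcal K}|F|\le\big(\sup_{E'}|F|\big)^\vartheta
\end{equation}
for every holomorphic $F$ with $|F|\le1$ on $\Omega'$ and every compact $E'\subset I$ with $|E'|\ge|E\cap I|/2$. To see this, fix a small closed disc in the interior of the upper half-disc. Seen from any of its points, the harmonic measure of $E'$ in the half-disc is at least $c|E'|$, because the Poisson kernel is bounded below on $I$. The two-constants theorem~\cite{ransford} bounds $\log|F|$ by this harmonic measure times $\log\sup_{E'}|F|$. This proves \eqref{eq:small} with the small disc in place of $\mathcal K$. Finitely many applications of Hadamard's three-circles theorem extend it to $\mathcal K$.

Now fix $q>0$. The compact sets
\[
\{z\in I:\ |\hat u_z(\xi)|\le m(1+|\xi|)^{-q}\text{ for all }\xi\in\mathbb Z^d\}
\]
increase with $m$ and cover $E\cap I$. One of them therefore has measure at least $|E\cap I|/2$. Applying \eqref{eq:small} to $F(z)=\hat u_z(\xi)$ gives $|\hat u_z(\xi)|\le m^\vartheta(1+|\xi|)^{-q\vartheta}$ on $\mathcal K$. Since $\vartheta$ does not depend on $q$, the lemma follows.
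\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $f=f_{a_*}$. For continuous $G$, the sum $\mathcal S_zG=\sum_{t\ge0}z^tG\circ f^t$ is holomorphic in $|z|<1$.

\medskip\noindent\emph{Step 1: the deterministic expert.} We claim that for some $j$, the function $\mathcal S_\gamma G_j$ is non-smooth for almost every $\gamma\in(0,1)$. Otherwise Lemma~\ref{lem:prop} applies for every $j$. Then $\mathcal S_zG_j$ is uniformly Lipschitz on $\cS$ as $z$ ranges over any circle $|z|=\varrho<1$. Cauchy's formula
\[
G_j\circ f^t=\frac1{2\pi i}\oint_{|z|=\varrho}z^{-t-1}\mathcal S_zG_j\,dz
\]
shows that $G_j\circ f^t$ has Lipschitz constant at most $C_\varrho\varrho^{-t}$. Since $\sum_j(\nabla G_j\cdot v)^2=4\pi^2|v|^2$, we get $\|Df^t\|\le C'_\varrho\varrho^{-t}$ for every $\varrho<1$. This contradicts $\lambda_{a_*}>0$ and proves the claim.

Fix $\gamma$ for which this $\mathcal S_\gamma G_j$ is non-smooth, and let $G=r(\cdot,a_*)+\sum_{j\ge1}\theta_jG_j$. The set of $(\theta_1,\dots,\theta_{2d})$ for which $\mathcal S_\gamma G$ is smooth is empty or a proper affine subspace. Fix $(\theta_1,\dots,\theta_{2d})$ outside this null set.

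\medskip\noindent\emph{Step 2: continuation to the stochastic expert.} For $z\ge0$, let $V^z$ be the fixed point of the $\gamma$-contraction
\[
\mathcal T_zV=\log\Big(e^{G+\gamma V\circ f}+z\sum_{a\ne a_*}e^{r(\cdot,a)+\gamma V\circ f_a}\Big).
\]
It depends continuously on $z$. We have $V^0=\mathcal S_\gamma G$. For $z=e^{-\theta_0}$, the value function of $(r_\theta,\gamma)$ is $V^z+\theta_0/(1-\gamma)$.

Near each point $(z_0,V^{z_0})$ with $z_0\ge0$, the map $(z,V)\mapsto V-\mathcal T_zV$ is holomorphic on $\mathbb C\times C(\cS;\mathbb C)$. Its derivative in $V$ at that point is the identity minus $\gamma$ times a Markov operator, which is invertible. By the implicit function theorem, $V^z$ extends holomorphically to a disc around $z_0$. When two such discs overlap, the extensions agree on a real interval and hence on the overlap. They therefore define a holomorphic family on a connected neighborhood of $[0,\infty)$.

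Since $V^0$ is not smooth, Lemma~\ref{lem:prop} shows that $V^z$ is non-smooth for almost every $z>0$. By Fubini's theorem, the value function of $(r_\theta,\gamma)$ is non-smooth for almost every $(\gamma,\theta)$. Lemma~\ref{lem:dich} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $(g,\gamma)$ and $(g',\gamma')$ have discount factors at most $\bar\gamma$, and let $Y$ and $Y'$ be their log-odds. Subtracting the two instances of \eqref{eq:Y} gives
\begin{equation}\label{eq:E}
E:=(g'-g)+(\gamma'-\gamma)u=(Y'-Y)-\gamma'\big[\varphi(Y')-\varphi(Y)\big]\circ f .
\end{equation}
Since $\varphi$ is $1$-Lipschitz, iteration yields
\begin{equation}\label{eq:stab}
|Y'(s)-Y(s)|\le\sum_{t\ge0}\bar\gamma^t\,|E(f^t(s))| .
\end{equation}

\subsection{Upper bound}

\begin{proof}
Constants below are uniform over $\mathcal P_n$. Write $K_hF(x)=\int\psi^1_xF$. A change of variables gives $\int\psi_x^2F=K_h(F\circ f)(x)$. The definition of $K$ gives $F(x)-K_hF(x)=(-1)^k\int\Delta^k_{hv}F(x)\zeta(v)\,dv$, so
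\begin{equation}\label{eq:jackson}
\|F-K_hF\|_\infty\le\omega(F,h).
\end{equation}

The functions $\psi^j_x$ have supremum norm $O(h^{-d})$, $L^1$ norm $O(1)$, and Lipschitz constant $O(h^{-d-1})$ in $x$. Apply Bernstein's inequality and a union bound over a grid of polynomially many points $x$. With probability at least $1-1/n$, the criterion \eqref{eq:est} at the true parameter is at most $C\sqrt{\log n/(nh^d)}=Ch^\beta$.

Work on this event. Take $(g',\gamma')=(\hat g,\hat\gamma)$ in \eqref{eq:E}, and put $\delta=|\hat\gamma-\gamma|$ and $D=\pi_{\hat g,\hat\gamma}(1|\cdot)-\pi(1|\cdot)$. Since the estimator minimizes the criterion,
\begin{equation}\label{eq:fit}
\|K_hD\|_\infty+\|K_h(D\circ f)\|_\infty\le Ch^\beta .
\end{equation}

Applying the first step of Appendix~\ref{app:below} to \eqref{eq:Y} shows that $Y$ and $Y'$ are uniformly bounded in $C^{p_0}$ for some $p_0\in(0,1)$. Both $Y$ and $\varphi(Y)$ are smooth functions of $\pi(1|\cdot)$, which stays in a compact subinterval of $(0,1)$. Hence
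\[
Y'-Y=A_1D,\qquad\varphi(Y')-\varphi(Y)=A_2D,
\]
where $A_1$ and $A_2$ are uniformly bounded in $C^{p_0}$. On the support of $\psi_x^1$, we may replace $A_1$ and $A_2\circ f$ by their values at $x$ with error $O(h^{p_0})$. The right side of \eqref{eq:E} and \eqref{eq:fit} then give
\[
\|K_hE\|_\infty\le Ch^\beta+Ch^{p_0}\|D\|_\infty\le Ch^\beta+Ch^{p_0}\|E\|_\infty ,
\]
where the last step uses $|D|\le|Y'-Y|$ and \eqref{eq:stab}. By the definition of $E$, together with \eqref{eq:class} and \eqref{eq:jackson},
\[
\|E-K_hE\|_\infty\le2Bh^\beta+B\delta h^\alpha .
\]
For large $n$, these two inequalities imply $2^k\|E\|_\infty\le C_2(h^\beta+\delta h^\alpha)$.

Choose a constant $L_0\ge1$ with $L_0^\alpha\ge2BC_2$. For large $n$ we have $L_0h\le1$, and \eqref{eq:class} gives
\[
2C_2\delta h^\alpha\le\delta\,\omega(u,L_0h)\le2^k\|E\|_\infty+2B(L_0h)^\beta\le C_2\delta h^\alpha+Ch^\beta .
\]
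Thus $\delta\le Ch^{\beta-\alpha}$. The complementary event adds at most $1/n$ to the expected error.
\end{proof}

\subsection{Lower bound}

\begin{proof}
Take $(g,\gamma)$ from Example~\ref{ex:cusp}, with $\mu^{-\alpha}<\gamma<\bar\gamma$. The function $u=(Y-g)/\gamma$ is smooth away from $0$. Near $0$ it is an analytic function of $|s|^\alpha$, with
\[
u(s)=u(0)+|s|^\alpha/\gamma+O(|s|^{2\alpha}).
\]
Hence $u\in C^\alpha$, and its derivatives of order $j\ge1$ are $O(|s|^{\alpha-j})$ near $0$. Because $\alpha$ is not an integer, the $k$-th derivative of $x^\alpha$ has no zero on $(0,\infty)$. The mean value theorem for finite differences then gives $\sum_l(-1)^{k-l}\binom kl l^\alpha\ne0$. It follows that $\omega(u,t)$ is bounded above and below by positive multiples of $t^\alpha$ on $(0,1]$. For large $B$, we have $\|g\|_\beta\le B/2$, and \eqref{eq:class} holds with $B/2$ in place of $B$.

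Now let $h=n^{-1/(2\beta+d)}$. Take a smooth $\chi$ supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Set
\[
u_h=u-(u-u(0))\,\chi(\cdot/h).
\]
Then $u_h$ is smooth, its $k$-th derivatives are $O(h^{\alpha-k})$, and $\|u-u_h\|_\infty\le Ch^\alpha$. Therefore
\[
|\Delta_v^ku_h|\le C\min\{h^{\alpha-k}|v|^k,\ |v|^\alpha+h^\alpha\}\le Ch^{\alpha-\beta}|v|^\beta ,
\]
so that $\|u_h\|_\beta\le Ch^{\alpha-\beta}$.

For a small constant $c_0>0$, define the alternative
\[
\delta=c_0h^{\beta-\alpha},\qquad\gamma'=\gamma+\delta,\qquad g'=g-\delta u_h .
\]
Then $\|g'\|_\beta\le B$, and $\gamma'\le\bar\gamma$ for large $n$. In \eqref{eq:E} we have $E=\delta(u-u_h)$. This function is bounded by $Cc_0h^\beta$ and vanishes outside the ball $O_h=\{|s|\le h\}$. Since $f$ is a diffeomorphism that dilates near $0$, we have $f^{-1}(O_h)\subset O_h$ for small $h$. By \eqref{eq:stab}, $Y'-Y$ also vanishes outside $O_h$ and is bounded by $Cc_0h^\beta$.

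In particular, $u'=\varphi(Y'\circ f)$ satisfies $\|u'-u\|_\infty=O(h^\beta)=o(h^\alpha)$. Hence \eqref{eq:class} holds for $u'$, and $(g',\gamma')\in\mathcal P_n$ for large $n$.

The Kullback--Leibler divergence between Bernoulli laws with log-odds $y$ and $y'$ is at most $(y-y')^2/8$. The divergence between the two laws of the sample is therefore at most
\[
\frac n8\int(Y'-Y)^2\le Cc_0^2\,nh^{2\beta+d}=Cc_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. By Le Cam's two-point argument~\cite{tsybakov}, every estimator has error at least $\delta/2$ with probability at least $1/4$ under one of the two parameters. Its worst-case expected error is thus at least $\delta/8=\frac{c_0}8n^{-(\beta-\alpha)/(2\beta+d)}$.
\end{proof}

\end{document}
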